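# The Price in Anomalies of a Computable Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

Case and Jain studied learning from noisy data in a computable universe, where the learner, its grammars and its data are all algorithmic. Give all three an oracle $A$, and keep fixed the indexed family to be learned. Does learnability depend on $A$?

For exact behaviorally correct learning it does not. For learning with anomalies from noisy informants it does, and we determine by how much. A family learnable with $n$ anomalies in *some* universe is learnable in the universe of the $k$-th Turing jump with
$$n+\left\lceil \frac{n+1-r}{2^r-1}\right\rceil \text{ anomalies, where } r=\lfloor k/2\rfloor+1 .$$
This is optimal for all $n$ and $k$. Thus a computable universe can double the number of anomalies, and it takes exactly $2n$ jumps to remove the loss.

The proof rests on a subset principle with dyadic weights, which characterizes the learnable families in every universe. It also settles a synthesis problem left open by Case and Jain. From an index of a family learnable with $n\ge1$ anomalies one can compute a learner with $2n$ anomalies. A synthesizer that saves even one of them computes the fourth jump.

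## 1 Introduction

Imagine a learner who is told, item by item, which numbers belong to an unknown language and which do not, and who responds to each item by conjecturing a grammar [Gol67]. The learner $\mathbf{Bc}^n$-*identifies* the language if all but finitely many of its conjectures are correct up to $n$ errors, called *anomalies* [Bār74, CL82]. The informant may be unreliable. In Stephan's model of noise [Ste97, CJS00], each true item is presented infinitely often and each false item finitely often.

Case and Jain [CJ01] observed that if the universe is computable, then so are the noisy data, and that this helps the learner considerably. Every indexed family of recursive languages becomes $\mathbf{Bc}^0$-learnable from noisy texts. For noisy informants they obtained a subset principle in the tradition of Angluin [Ang80]. Write $X\approx_y Y$ if $X$ and $Y$ agree on $[0,y]$, and consider the condition
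$$(\forall Y_0\in\mathcal L)(\exists y)(\forall Y_1\in\mathcal L)\,[\,Y_1\approx_y Y_0\ \Rightarrow\ \mathrm{card}(Y_1-Y_0)\le 2n\,].\tag{1}$$
They proved (1) necessary for $\mathbf{Bc}^n$-learning of an indexed family $\mathcal L$ from computable noisy informants. For $n=0$ they proved it sufficient, and they synthesized the learner from an index of $\mathcal L$. They left synthesis for $n>0$ open.

One may ask whether these results concern computability, or only the fact that the learner and its environment have *equal* computing power. In the *universe* $A$, let the learner, its grammars and its data all use the oracle $A$. The proofs in [CJ01] relativize, and (1) does not mention $A$. So the same indexed families are learnable without anomalies in all universes. We ask:

> Does the number of anomalies needed to learn a given indexed family depend on the universe, and if so, by how much?

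The answer requires comparing more than two languages at a time. Define the *weight* of a sequence of sets by
$$\mathrm{wt}(Y_0,\dots,Y_k)=\sum_{s=1}^k \frac{\mathrm{card}(Y_s-Y_{s-1})}{2^s}.\tag{2}$$
Condition (1) says that sufficiently close pairs have weight at most $n$. We show that a family is learnable with $n$ anomalies in the universe $A$ iff all sufficiently close *chains* have weight at most $n$, for a standard of closeness that is limit computable in $A$ (Theorem 2 in Section 4.1).

For example, take the set $E$ of even numbers, the sets $D_a=\{0,2,\dots,2a\}\cup\{2a+1,2a+3\}$, and the sets $D_a\cup\{2c\}$ with $c>a$. This family satisfies (1) with $n=1$. But it contains arbitrarily close chains $E,\ D_a,\ D_a\cup\{2c\}$ of weight $5/4$, so one anomaly does not suffice.

Our main result (Theorem 5 in Section 4.2) is the formula in the abstract. For families learnable with 10 anomalies in some universe, it gives the following worst cases.

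| jumps available | 0, 1 | 2, 3 | 4, 5 | 6 to 19 | 20 or more |
|---|---|---|---|---|---|
| anomalies needed | 20 | 13 | 12 | 11 | 10 |

Section 4.3 returns to the computable universe. For $n\ge1$, learnability with $n$ anomalies is $\Sigma_4$-complete (Theorem 6). Hence no $\Pi_3$ condition, such as (1), characterizes it. Algorithmic synthesis is possible with $2n$ anomalies and impossible with fewer (Theorem 7).

Apart from [CJ01], the closest work is on synthesis from noise-free or unrestricted noisy data [BCJ99, CJS01], and on tell-tale characterizations of learning with anomalies from text [TZ95, LGZ05]. Tell-tales were recently extended to general notions of tolerance in [CRS26]. The subset principles in this literature compare two languages at a time. The factor two in (1) is familiar from it and goes back to [CL82]. Oracles for the learner alone are studied in [AB91, FGJ+94], and index sets of noise-free criteria in [Ber14]. To our knowledge, neither the weight (2) nor the comparison of universes has been considered before.

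## 2 Preliminaries

### 2.1 Notation and Identification Criteria

We follow [Soa87] for recursion theory. $N$ is the set of natural numbers, $K$ is the halting problem, $A'$ is the jump of $A$, and $\emptyset^{(k)}$ is the $k$-th jump of $\emptyset$. The $e$-th partial $A$-recursive function is $\varphi^A_e$, and its domain is $W^A_e$. We write $X=^nY$ if the symmetric difference of $X$ and $Y$ has at most $n$ elements. We put $\max\emptyset=0$.

An *informant* $I$ is an infinite sequence of items from $(N\times\{0,1\})\cup\{\#\}$. We write $I[u:t]$ for $I(u),\dots,I(t-1)$, and $I[t]$ for $I[0:t]$. Concatenation is denoted by juxtaposition. $I$ is a *noisy informant for* $L$ if, for each $x$, the true item $(x,\chi_L(x))$ occurs infinitely often and the false item $(x,1-\chi_L(x))$ occurs finitely often. $\mathrm{Inf}[y,L]$ is the set of finite sequences containing no false item about any $x\le y$.

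**Definition 1** An $A$-recursive map $\mathbf M$ from finite sequences to $N$ *learns $L$ with $n$ anomalies in the universe $A$* if, for every $A$-recursive noisy informant $I$ for $L$,
$$W^A_{\mathbf M(I[t])}=^nL\quad\text{for all but finitely many } t.$$
$\mathbf{NoisyRecInfBc}^n_A$ consists of the classes all of whose members are so learned by a single $\mathbf M$.

For $A=\emptyset$ this is the criterion of [CJ01], and we omit the subscript. Fix a uniformly recursive sequence of total learners $\mathbf M_e$ such that, with any oracle $A$, the grammar $\mathbf M_e(\sigma)$ waits for $\varphi^A_e(\sigma)$ to converge and then simulates the resulting grammar. Every learner is equivalent to some $\mathbf M_e$.

### 2.2 Indexed Families, Chains and Moduli

A *listing* is a uniformly recursive sequence $L_0,L_1,\dots$ of sets, and its members form an *indexed family*. Listings never use an oracle. As in [CJ01], $\mathcal U_i$ is the family decided by the programs in $W_i$ if they are all decision procedures, and is empty otherwise. Indices of nonempty families and programs for listings can be effectively converted into one another. The empty family is learned by every learner.

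**Definition 2** Fix a listing and a function $z:N\to N$.

(a) A *$z$-chain with $k$ steps* is a sequence $L_{i_0},\dots,L_{i_k}$, given by indices $i_0<\dots<i_k$, such that $L_{i_t}\approx_{z(i_s)}L_{i_s}$ whenever $s<t$.

(b) $z$ is an *$n$-modulus* if every $z$-chain has weight at most $n$.

(c) $z$ is an *$(n,r)$-modulus* if every $z$-chain with at most $r$ steps has weight at most $n$.

Nonempty subsequences of $z$-chains are $z$-chains. Properties (b) and (c) are preserved when $z$ is increased.

**Definition 3** For $r\ge1$, the family $\mathcal L$ satisfies $\mathrm{SP}(n,r)$ if
$$(\forall Y_0)(\exists y_0)\cdots(\forall Y_{r-1})(\exists y_{r-1})(\forall Y_r)\Big[\bigwedge_{s<t\le r}Y_t\approx_{y_s}Y_s\ \Rightarrow\ \mathrm{wt}(Y_0,\dots,Y_r)\le n\Big],$$
where the $Y_s$ range over $\mathcal L$.

Thus $\mathrm{SP}(n,1)$ is (1).

### 2.3 Some Previous Results

**Theorem 1** [CJ01, Lemma 2, Corollaries 2 and 3, Theorem 14]

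*(a) Every indexed family in $\mathbf{NoisyRecInfBc}^n$ satisfies $\mathrm{SP}(n,1)$.*

*(b) For $n=0$ the converse holds, and a learner can be computed from an index of the family.*

*(c) For $n\ge1$, the family $\{L\mid \mathrm{card}(L)\le2n\}$ is in $\mathbf{NoisyRecInfBc}^n-\mathbf{NoisyRecInfBc}^{n-1}$.*

## 3 Weights of Finite Sequences

Call $Y_0,\dots,Y_k$ *persistent* if $Y_b-Y_a$ is a finite subset of $Y_c$ whenever $a<b\le c$. The first lemma lets us confine attention to such sequences.

**Lemma 1** *Let $z$ be an $(n,1)$-modulus. Uniformly in $z\oplus K$ one can compute a nondecreasing $z^+\ge z$ such that every $z^+$-chain satisfies*
$$L_{i_b}-L_{i_a}\subseteq[0,z^+(i_b)]\quad\text{for } a<b.$$
*In particular, every $z^+$-chain is persistent.*

PROOF. For each $i<i'\le j$, use $K$ to find the least $2n$ elements of $L_{i'}-L_i$, or all of them if there are fewer. Let $z^+(j)$ be the maximum of these elements and of $z(0),\dots,z(j)$. Two members of a $z^+$-chain form a $z$-chain, so $L_{i_b}-L_{i_a}$ has at most $2n$ elements. This gives the inclusion. Persistence follows because later members agree with $L_{i_b}$ on $[0,z^+(i_b)]$. ∎

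Given a budget $n$, the *slack* of a sequence at $Y_s$ is $b_s=2^s(n-\mathrm{wt}(Y_0,\dots,Y_s))$. When the differences are finite, the slacks are integers satisfying
$$b_0=n,\qquad b_s=2b_{s-1}-\mathrm{card}(Y_s-Y_{s-1}).\tag{3}$$
The weight is at most $n$ iff the final slack is nonnegative.

A sequence has weight $0$ iff it is descending. The next lemma is an approximate form of this fact.

**Lemma 2** *Suppose $Y_0,\dots,Y_k$ is persistent and all its subsequences have weight at most $n$. Then there are sets $X_0\supseteq\dots\supseteq X_k$ with $X_s=^nY_s$ for all $s$.*

PROOF. Call $x$ *returning* if $x\in Y_b-Y_a$ for some $a<b$. If $x$ is not returning, put $x\in X_s$ iff $x\in Y_s$.

There are finitely many returning $x$. By persistence, for each of them $\{s\mid x\notin Y_s\}$ is an interval $[\alpha_x,\beta_x)$ with $\beta_x\le k$. We treat $x$ in one of two ways.

- To *keep* $x$ is to put it into every $X_s$. This causes errors at the positions in $[\alpha_x,\beta_x)$.
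- To *drop* $x$ is to put it into $X_s$ just for $s<\alpha_x$. This causes errors at the positions in $[\beta_x,k]$.

Either way the $X_s$ descend. Process the returning elements in order of nondecreasing $\beta_x$. The *load* of a position is the number of errors caused there so far. Keep $x$ if all positions in $[\alpha_x,\beta_x)$ have load less than $n$, and drop it otherwise.

Let $d_j$ be the number of dropped $x$ with $\beta_x\le j$. Once all elements with $\beta_x\le j$ have been processed, position $j$ has load $d_j$. Later only kept elements add to that load, and only while it is less than $n$. So it suffices to show $d_j\le n$. Since all slacks are nonnegative, this follows from the next claim.

**Claim 1** *Some subsequence ending at position $j$ has final slack at most $n-d_j$.*

PROOF. We use induction on $j$. If $d_j=0$, take $Y_j$ alone.

Otherwise consider the moment when all $x$ with $\beta_x\le j$ have been processed. Every element $x$ dropped so far has a position of load at least $n$ in $[\alpha_x,\beta_x)$. Let $i$ be the greatest position below $j$ with load at least $n$. Then $\alpha_x\le i$ for every $x$ dropped so far.

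Hence $Y_j-Y_i$ contains the $d_j-d_i$ dropped elements with $i<\beta_x\le j$. It also contains the kept elements contributing to the current load of $i$, of which there are at least $n-d_i$. Append $Y_j$ to the subsequence obtained for $i$. By (3), the final slack is at most
$$2(n-d_i)-(d_j-d_i)-(n-d_i)=n-d_j.\qquad\Box$$

This proves the lemma. ∎

Next we determine how well short subsequences control long ones. For $r\ge1$ put
$$c_r(n)=n+\left\lceil\frac{n+1-r}{2^r-1}\right\rceil .$$
Then $c_1(n)=2n$. Also $c_r(n)\ge n$, with equality iff $r\ge n+1$.

**Lemma 3** *Suppose a sequence is persistent and all its subsequences with at most $r$ steps have weight at most $n$. Then its weight is at most $c_r(n)$.*

PROOF. Put $m=c_r(n)$. Suppose the lemma fails, and let $Y_0,\dots,Y_k$ be a shortest subsequence of weight greater than $m$. Then $k>r$. Let $b_0,\dots,b_k$ be its slacks for the budget $m$, so that $b_k<0$.

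We show that the slacks strictly decrease. Suppose $b_s\ge b_{s-1}$, and delete $Y_{s-1}$. If $s=1$, the new slack at $Y_s$ is $m=b_0$. If $s>1$, persistence gives $Y_s-Y_{s-2}\supseteq Y_{s-1}-Y_{s-2}$, so the new slack at $Y_s$ is at most $b_{s-1}$. In both cases it is at most $b_s$. The later differences are unchanged, so by (3) the final slack is still negative. This contradicts minimality.

Therefore $2^r(m-n)\le b_r\le m-r$. That is, $(2^r-1)(m-n)\le n-r$, contrary to the definition of $m$. ∎

## 4 Principal Results

### 4.1 The Weighted Subset Principle

**Theorem 2** *Let $L_0,L_1,\dots$ be a listing of $\mathcal L$. For all $A$ and $n$,*
$$\mathcal L\in\mathbf{NoisyRecInfBc}^n_A\iff\text{the listing has an $A'$-recursive $n$-modulus.}$$
*Given $n$ and a program for the listing, an index of a learner and an $A'$-program for a modulus can each be computed from the other.*

In this subsection $W(\sigma)$ abbreviates $W^A_{\mathbf M(\sigma)}$. We need one lemma for each direction. The first adapts the one-sided locking argument of [CJ01, Lemma 2(a)], which derives from [BB75].

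**Lemma 4** *Suppose $\mathbf M$ learns the recursive set $L$ with $n$ anomalies in the universe $A$. Let $\sigma$, $y$ and an integer $b$ satisfy*
$$(\forall\tau\in\mathrm{Inf}[y,L])\,[\,W(\sigma\tau)=^nL\ \Rightarrow\ \mathrm{card}(W(\sigma\tau)-L)\le b\,].$$
*Then with oracle $A'$ one can uniformly find $\tau_0\in\mathrm{Inf}[y,L]$ and $y'\ge y$ such that*
$$(\forall\tau\in\mathrm{Inf}[y',L])\,[\,\mathrm{card}(W(\sigma\tau_0\tau)-L)\le b\,].$$

PROOF. The required property is $\Pi_1$ in $A$, so only existence needs proof. Suppose there is no such pair, and let $\sigma_0=\sigma$. Given $\sigma_s$, search with oracle $A$ for $\tau\in\mathrm{Inf}[y+s,L]$ with $\mathrm{card}(W(\sigma_s\tau)-L)>b$. Let $\sigma_{s+1}$ be $\sigma_s\tau$ followed by the true items about $0,\dots,s$.

Every search succeeds, and the $\sigma_s$ form an $A$-recursive noisy informant for $L$. By the hypothesis, each set $W(\sigma_s\tau)$ found has more than $n$ anomalies. This is a contradiction. ∎

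The second lemma is where the learner profits from the restriction on the data. It uses a dominant function as a deadline, a device known from [AB91]. Put
$$h(u)=\max\{\varphi^A_e(u)\mid e\le u\text{ and }\varphi^A_e(u)\text{ converges}\}.$$
Say that $I[t]$ *confirms* $L$ if, for each $u<t$, either $h(u)>t$ or all the items $(x,\chi_L(x))$ with $x\le u$ occur in $I[u:t]$. The relation "$\sigma$ confirms $L_i$" is r.e. in $A$.

**Lemma 5** *Let $I$ be an $A$-recursive noisy informant for a recursive set $L$. Then $I[t]$ confirms $L$ for all but finitely many $t$. For each $L'\ne L$, it confirms $L'$ for only finitely many $t$.*

PROOF. Let $d(u)$ be the least $t$ such that $I[u:t]$ contains the true items about $0,\dots,u$. The function $d$ is total and $A$-recursive, so $d(u)\le h(u)$ for all $u$ from some $u_0$ on. Hence $I[t]$ confirms $L$ once $t\ge\max\{d(u)\mid u<u_0\}$.

Suppose $L'$ differs from $L$ at $x$. Choose $u\ge x$ beyond all occurrences of $(x,\chi_{L'}(x))$ in $I$. No $I[t]$ with $t>\max\{u,h(u)\}$ confirms $L'$. ∎

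PROOF OF THEOREM 2. ($\Rightarrow$) Let $\mathbf M$ learn $\mathcal L$. The idea is that locking on earlier members of a chain forces omissions from later members. These omissions leave less room for extra elements, so the next lock is tighter.

We define $z(j)$ by recursion on $j$. There are finitely many $z$-chains ending at index $j$, and they are determined by $z(0),\dots,z(j-1)$. Let $\gamma=(Y_0,\dots,Y_k)$ be one of them. Put $E_s=Y_s-Y_{s-1}$, and let $b_s$ be the slacks for the budget $n$. We find $\sigma_\gamma$ and $y_\gamma$ such that

(a) $E_1,\dots,E_k\subseteq Y_k\cap[0,y_\gamma]$;

(b) $\mathrm{card}(W(\sigma_\gamma\tau)-Y_s)\le b_s$ for all $s\le k$ and all $\tau\in\mathrm{Inf}[y_\gamma,Y_k]$.

We then let $z(j)$ be the greatest of these $y_\gamma$. Since (b) implies $b_k\ge0$, the function $z$ is an $n$-modulus.

If $k=0$, apply Lemma 4 to $Y_0$ with $\sigma$ empty, $y=0$ and $b=n$.

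If $k>0$, let $\delta=(Y_0,\dots,Y_{k-1})$. Since $Y_k\approx_{y_\delta}Y_{k-1}$, we have $\mathrm{Inf}[y_\delta,Y_k]=\mathrm{Inf}[y_\delta,Y_{k-1}]$ and $E_1,\dots,E_k\subseteq Y_k$. The $E_s$ are pairwise disjoint, because (a) for the proper initial segments of $\gamma$ gives $E_s\subseteq Y_{t-1}$ for $s<t$.

Consider any $\tau\in\mathrm{Inf}[y_\delta,Y_k]$ for which $X=W(\sigma_\delta\tau)$ satisfies $X=^nY_k$. There is such a $\tau$, since $\mathbf M$ learns $Y_k$. By (b) for $\delta$, the set $X$ contains at most $b_{s-1}$ elements of $E_s$, for $1\le s\le k$. So $E_k$ is finite. By (3), the number of elements of $Y_k$ missing from $X$ is at least
$$\sum_{s=1}^k(\mathrm{card}(E_s)-b_{s-1})=\sum_{s=1}^k(b_{s-1}-b_s)=n-b_k .$$
Hence $\mathrm{card}(X-Y_k)\le b_k$.

Use $K$ to compute $E_k$ and $b_k$. Apply Lemma 4 to $Y_k,\sigma_\delta,y_\delta,b_k$, obtaining $\tau_0$ and $y'$. Put $\sigma_\gamma=\sigma_\delta\tau_0$ and $y_\gamma=\max(\{y'\}\cup E_k)$. Then (a) holds. Lemma 4 gives (b) for $s=k$. For $s<k$ it is inherited from $\delta$, since $\tau_0\tau\in\mathrm{Inf}[y_\delta,Y_{k-1}]$. The whole recursion is uniformly computable in $A'$.

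($\Leftarrow$) Let $z$ be an $A'$-recursive $n$-modulus. We may assume that it has the properties of $z^+$ in Lemma 1. Let $z_t$ be an $A$-recursive approximation converging pointwise to $z$. On input $I[t]$ the learner acts as follows.

1. Let $G_t$ be the set of $x$ such that the last item about $x$ in $I[t]$ is $(x,1)$.
2. Let $i_0<\dots<i_k$ be the indices $i\le t$ with $L_i\approx_{z_t(i)}G_t$, and put $Y_s=L_{i_s}$. If there are none, conjecture $\emptyset$.
3. By finite search, find the greatest $k'\le k$ for which there are sets $[0,t]\supseteq F_0\supseteq\dots\supseteq F_{k'}$ with $F_s=^nY_s\cap[0,t]$ for all $s\le k'$. Choose such sets and put
$$X_s=F_s\cup\big((Y_0\cap\dots\cap Y_s)-[0,t]\big).$$
4. Output a grammar, with oracle $A$, for
$$\bigcup\{X_s\mid s\le k'\text{ and } I[t]\text{ confirms }Y_s\}.$$

Let $I$ be an $A$-recursive noisy informant for $L\in\mathcal L$, and let $j$ be the least index of $L$. For all large $t$ we have $t\ge\max\{j,z(j)\}$, $G_t\approx_{z(j)}L$, and $z_t(i)=z(i)$ for all $i\le j$. Then $j=i_\ell$ for some $\ell$, and $i_0,\dots,i_\ell$ are exactly the $i\le j$ with $L_i\approx_{z(i)}L$.

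As $z$ is nondecreasing, $Y_0,\dots,Y_\ell$ is a $z$-chain. It is persistent, so Lemma 2 gives $k'\ge\ell$. For $s<\ell$ we have $L-Y_s\subseteq[0,z(j)]$. Hence $X_\ell$ agrees with $L$ above $t$, and $X_\ell=^nL$.

By Lemma 5, for all large $t$ the input confirms $Y_\ell$ and none of $Y_0,\dots,Y_{\ell-1}$. Since the $X_s$ descend, the conjectured set is then exactly $X_\ell$. ∎

**Corollary 1** *If $A'\le_TB'$, then every indexed family in $\mathbf{NoisyRecInfBc}^n_A$ is in $\mathbf{NoisyRecInfBc}^n_B$.*

### 4.2 Principal Results on Comparing Universes

We begin with the upper bound. Each further step of a chain can be controlled with two more jumps.

**Lemma 6** *A listing of $\mathcal L$ has an $(n,r)$-modulus iff $\mathcal L$ satisfies $\mathrm{SP}(n,r)$. In that case it has one recursive in $\emptyset^{(2r-1)}$, uniformly in the listing.*

PROOF. Let $z$ be an $(n,r)$-modulus. For $Y\in\mathcal L$ with least index $j$, choose $y(Y)\ge z(j)$ so large that $Y\not\approx_{y(Y)}L_i$ for all $i<j$. Suppose $Y_t\approx_{y(Y_s)}Y_s$ for all $s<t\le r$. Then the least indices of $Y_0,\dots,Y_r$ are nondecreasing. Deleting repetitions produces a $z$-chain and does not lower the weight. So $\mathrm{SP}(n,r)$ holds.

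Conversely, assume $\mathrm{SP}(n,r)$. For $s<r$, call $(Y_0,y_0,\dots,Y_s,y_s)$ *good* if it satisfies the remainder of the formula in Definition 3, beginning at $(\forall Y_{s+1})$. The statement $\mathrm{wt}\le n$ is $\Pi_1$ in the indices, so goodness is $\Pi_{2r-1}$. Goodness is preserved when $y_s$ is increased.

By recursion, let $z(j)$ be the least $y$ such that
$$(L_{i_0},z(i_0),\dots,L_{i_{s-1}},z(i_{s-1}),L_j,y)$$
is good for each $z$-chain with indices $i_0<\dots<i_s=j$ and $s<r$. There are finitely many such chains. For each of them all large $y$ work, by $\mathrm{SP}(n,r)$ if $s=0$, and by the goodness of the preceding tuple if $s>0$. So $z$ is total and $\emptyset^{(2r-1)}$-recursive.

By goodness, a $z$-chain with $r$ steps has weight at most $n$. A shorter one can be extended to $r$ steps by repeating its last member, with the further bounds chosen to preserve goodness. This leaves the weight unchanged. ∎

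**Theorem 3** *If an indexed family satisfies $\mathrm{SP}(n,r)$, then it is learnable with $c_r(n)$ anomalies in the universe $\emptyset^{(2r-2)}$. A learner can be computed from an index of the family.*

PROOF. Lemmas 6 and 1 give a $\emptyset^{(2r-1)}$-recursive $(n,r)$-modulus whose chains are persistent. By Lemma 3 it is a $c_r(n)$-modulus. Apply Theorem 2. ∎

By Theorem 2 and Lemma 6, a family learnable with $n$ anomalies in some universe satisfies $\mathrm{SP}(n,r)$ for all $r$. Taking $r=n+1$ gives a characterization that does not mention computability.

**Corollary 2** *For an indexed family $\mathcal L$ the following are equivalent.*

*(a) $\mathcal L$ is learnable with $n$ anomalies in some universe.*

*(b) $\mathcal L$ satisfies $\mathrm{SP}(n,n+1)$.*

*(c) $\mathcal L$ is learnable with $n$ anomalies in the universe $\emptyset^{(2n)}$.*

For the lower bounds we arrange languages in a tree. Sufficiently close chains will have at most $r$ steps, but it will be hard to compute how close is sufficient. We use the standard device of bounding quantifiers by widely spaced numbers; compare the analysis of "for infinitely many" in [KSW60].

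**The languages.** Fix $m\ge r\ge1$, and put $e_s=m+2-s$ for $0\le s\le m+1$. By induction on $k\le m+1$,
$$\sum_{s=1}^k 2^{-s}e_s=m-2^{-k}(m-k).\tag{4}$$

A *node* is a sequence $\nu=(q;a_1,\dots,a_k)$ with $q\in N$, $k\le m+1$, and $a_s=(u_s,v_s,w_s)\in N^3$. Its length $|\nu|$ is $k$, and $\nu|s$ is its initial segment of length $s$. Nodes of length $0$ are *roots*. The *children* of $\nu$ are the nodes $\nu a$.

Give each node $\nu$ its own $e_{|\nu|}$ *tokens*, and a *marker* $(\nu,u)$ for every $u\in N$. Identify the set of all tokens and markers effectively with $N$. Let $L_\nu$ contain everything except

- the markers $(\nu|(s-1),u_s)$ for $1\le s\le|\nu|$;
- the tokens of each node that is a root or a child of an initial segment of $\nu$, but is not itself an initial segment of $\nu$.

Here $\nu$ counts as an initial segment of itself. These languages have three properties.

(T1) *If $\rho$ properly extends $\nu$, then $L_\rho-L_\nu$ consists of the $e_{|\nu|+1}$ tokens of $\rho|(|\nu|+1)$.*

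This is immediate from the definition.

(T2) *From $\nu$ and $u$ one can compute $y$ such that each $\rho\ne\nu$ with $L_\rho\approx_yL_\nu$ properly extends $\nu$ and has $u_{|\nu|+1}>u$.*

Let $y$ bound the tokens of all initial segments of $\nu$, and the markers $(\nu,0),\dots,(\nu,u)$. All these belong to $L_\nu$, hence to $L_\rho$. The tokens show, by induction on $s$, that $\rho$ extends $\nu|s$. The markers give the inequality.

(T3) *From $\nu$ and $y$ one can compute $u$ such that each proper extension $\rho$ of $\nu$ with $u_{|\nu|+1}\ge u$ satisfies $L_\rho\approx_yL_\nu$.*

Every token or marker on which $L_\rho$ and $L_\nu$ differ has the number $u_{|\nu|+1}$ in its description. So let $u$ exceed all numbers occurring in the descriptions of $0,\dots,y$.

**The family.** Suppose that each node $\nu$ other than a root is effectively assigned a sentence $P_\nu$ of the form
$$(\forall \xi_1)(\exists\eta_1)\cdots(\forall\xi_r)(\exists\eta_r)\,\theta,\qquad\theta\text{ decidable}.$$
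For such a sentence $P$, and triples $a_1,\dots,a_j$ with $j\le r$, let $P[a_1,\dots,a_j]$ result from imposing the bounds $\xi_t\le u_t$ and $\eta_t\le v_t$ for $t\le j$. For $j=r$ its truth is decidable. For $j<r$ it is a monotone Boolean combination of finitely many sentences beginning with $(\forall\xi_{j+1})(\exists\eta_{j+1})$. This gives two facts for $j<r$.

(B1) If $P[a_1,\dots,a_j]$ is true, then for all $u,w$ the sentence $P[a_1,\dots,a_j,(u,v,w)]$ is true for all large $v$.

(B2) If $P[a_1,\dots,a_j]$ is false, then for all large $u$ the sentence $P[a_1,\dots,a_j,(u,v,w)]$ is false for all $v,w$.

The *tests* of $\nu=(q;a_1,\dots,a_k)$ are the sentences
$$P_{\nu|s}[a_{s_1},\dots,a_{s_j}],\qquad 0\le j\le r,\quad 1\le s<s_1<\dots<s_j\le k.$$
Call $\nu$ *admissible* if its tests with $j=r$ are true, and *sound* if all its tests are true. Roots are sound, and both properties pass to initial segments. From (B1) we obtain:

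(B3) If $\mu$ is sound and $|\mu|\le m$, then for all $u,w$ there is a $v$ such that all tests of $\nu=\mu(u,v,w)$ are true, except possibly $P_\nu$ itself. In particular $\nu$ is admissible.

The admissible nodes form an infinite recursive set. The *tree family* consists of their languages, listed in the order of the codes of the nodes. We regard moduli as functions on admissible nodes. Given such a function $z$, let $\hat z(\nu)$ be the number supplied by (T3) for $y=z(\nu)$, increased so as to exceed all numbers occurring in nodes listed before $\nu$. The function $\hat z$ is uniformly computable from $z$.

**Lemma 7** *Suppose an admissible node $\nu$ of length $m+1$ has $u_s=\hat z(\nu|(s-1))$ for $1\le s\le m+1$. Then $z$ is not an $m$-modulus.*

PROOF. By the choice of $\hat z$, the initial segments of $\nu$ give a $z$-chain. By (T1) and (4), its weight is $m+2^{-(m+1)}$. ∎

**Lemma 8** *Suppose that, for each $\mu$, only finitely many numbers $u$ occur in children $\nu=\mu(u,v,w)$ with $P_\nu$ true. Then there is a $z$ such that all $z$-chains have weight at most $m-2^{-r}(m-r)$. If $r=1$ and only finitely many nodes $\nu$ have $P_\nu$ true, then $z$ can be taken $K$-recursive.*

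PROOF. For each admissible $\nu$ with $|\nu|\le m$, choose $g(\nu)$ so that, for every $a=(u,v,w)$ with $u>g(\nu)$,

- $P_{\nu a}$ is false;
- each false test of $\nu$ with $j<r$ stays false when $a$ is appended to its list of bounds.

The hypothesis and (B2) make this possible. Put $g(\nu)=0$ if $|\nu|=m+1$. Let $z(\nu)$ be supplied by (T2) for $u=g(\nu)$.

The nodes $\nu_0,\nu_1,\dots$ of a $z$-chain properly extend one another. Suppose the chain has $r+1$ steps and ends in $\rho=(q;a_1,a_2,\dots)$. Put $s_t=|\nu_t|+1$ for $t\le r$, so that $u_{s_t}>g(\nu_t)$. Then $P_{\rho|s_0}$ is false. By induction on $t$, so is $P_{\rho|s_0}[a_{s_1},\dots,a_{s_t}]$. For $t=r$ this contradicts the admissibility of $\rho$.

So every $z$-chain has at most $r$ steps. By (T1), its $t$-th difference has $e_{|\nu_{t-1}|+1}\le e_t$ elements. Now apply (4).

In the special case, a finite table lists the nodes with true sentences. For each false sentence, $K$ finds a counterexample $\xi_1$. This suffices to compute $g$. ∎

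**Theorem 4** *Let $1\le r\le n$. There is an indexed family that is learnable with $n$ anomalies in some universe, but not with $c_r(n)-1$ anomalies in the universe $\emptyset^{(2r-1)}$.*

PROOF. Put $m=c_r(n)-1\ge n$. Then $(2^r-1)(m-n)\le n-r$, which is equivalent to $m-2^{-r}(m-r)\le n$. By Post's theorem there is a $\Pi_{2r}$ relation $Q$ with
$$\varphi_q^{\emptyset^{(2r)}}(\mu)=u\iff(\exists w)\,Q(q,\mu,u,w).$$
For $\nu=\mu(u,v,w)$ with root $q$, let $P_\nu$ be $Q(q,\mu,u,w)$. For each $\mu$, at most one $u$ gives a true sentence. By Lemma 8 the tree family has an $n$-modulus. By Theorem 2 it is learnable with $n$ anomalies in any universe computing this modulus.

Now let $z$ be $\emptyset^{(2r)}$-recursive, and let $q$ be a $\emptyset^{(2r)}$-program for $\hat z$. Start at the root $q$. Given a sound node $\mu$ with $|\mu|\le m$, take $u=\hat z(\mu)$, then $w$ with $Q(q,\mu,u,w)$, and then $v$ as in (B3). The child $\mu(u,v,w)$ is sound. After $m+1$ steps, Lemma 7 shows that $z$ is not an $m$-modulus. Theorem 2 completes the proof. ∎

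We can now prove the main result.

**Theorem 5** *For all $n$ and $k$, the least $m$ such that every indexed family in $\bigcup_A\mathbf{NoisyRecInfBc}^n_A$ belongs to $\mathbf{NoisyRecInfBc}^m_{\emptyset^{(k)}}$ is*
$$m=n+\left\lceil\frac{n+1-r}{2^r-1}\right\rceil,\qquad r=\lfloor k/2\rfloor+1 .$$
*In particular, $m=2n$ for $k\le1$, and $m=n$ iff $k\ge2n$.*

PROOF. We have $2r-2\le k\le2r-1$. The families in question satisfy $\mathrm{SP}(n,r)$, so Theorem 3 and Corollary 1 give the upper bound.

For $r\le n$, Theorem 4 and Corollary 1 give the lower bound. For $r>n$ the asserted value is $n$. If $n\ge1$, the family in Theorem 1(c) violates $\mathrm{SP}(n-1,1)$ at $Y_0=\emptyset$, so it needs $n$ anomalies in every universe. If $n=0$ there is nothing to prove. ∎

**Remark 1** For automatic families [JLS12] the universe makes no difference. Identify strings with numbers by the length-lexicographic order. For fixed $n$ and $r$, both $\mathrm{SP}(n,r)$ and the goodness relation of Lemma 6 are first-order definable in an automatic structure, and hence decidable [KN95]. The proof of Theorem 3 then yields a $K$-recursive modulus. So, for these families, the decidable condition $\mathrm{SP}(n,n+1)$ characterizes learnability with $n$ anomalies in every universe.

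### 4.3 Principal Results on Synthesizers

From now on the universe is computable. Let $C_0,C_1,\dots$ be a standard numbering of the $\Pi_2$ sets.

**Lemma 9** *Let $n\ge1$. There are uniformly given indexed families $\mathcal L_x$ and a recursive function $p$ such that:*

*(a) if $C_x$ is finite, then $\mathcal L_x\in\mathbf{NoisyRecInfBc}^n$;*

*(b) if $\mathbf M_e$ learns $\mathcal L_x$ with $2n-1$ anomalies, then all elements of $C_x$ are less than $p(x,e)$.*

PROOF. We use a tree family with $r=1$ and $m=2n-1$, for which the bound in Lemma 8 is $n$. Take a $\Pi_1$ relation $Q$ with $\varphi^K_d(\mu)=u\iff(\exists w)\,Q(d,\mu,u,w)$. For a child $\nu$ of $\mu$, with root $\langle c,d\rangle$, let $P_\nu$ be the conjunction of the following.

- $c\in C_x$ and $d\le c$.
- $P_\mu$, if $\mu$ is not a root.
- $\nu$ has the least code among the admissible children $\mu(u,v,w)$ satisfying $Q(d,\mu,u,w)$, and is one of them.

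Admissibility of a child of $\mu$ involves only the sentences of initial segments of $\mu$. So this is an effective definition by recursion on length. The last clause is a conjunction of a $\Pi_1$ and a $\Sigma_1$ statement, so $P_\nu$ is effectively $\Pi_2$. Let $\mathcal L_x$ be the resulting family.

(a) At most $m+1$ nodes extending any one root have true sentences. If $C_x$ is finite, only finitely many roots have any such extension. Apply Lemma 8 and Theorem 2.

(b) By the uniformity in Theorem 2 there is a recursive $p$ with the following property. Whenever $\mathbf M_e$ learns $\mathcal L_x$ with $m$ anomalies, $d=p(x,e)$ is a $K$-program for $\hat z$, where $z$ is an $m$-modulus.

Suppose $c\in C_x$ and $c\ge d$, and start at the root $\langle c,d\rangle$. By (B3), each sound $\mu$ with this root and $|\mu|\le m$ has an admissible child satisfying $Q$. The least such child has a true sentence. Since $r=1$, it is therefore sound. It also has $u=\hat z(\mu)$. After $m+1$ steps we contradict Lemma 7. ∎

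We recall a standard normal form. Every $\Sigma_3$ relation $R(x)$ can be written as $(\exists w)S(x,w)$, where $S$ is $\Pi_2$ and each $x$ has at most one witness $w$. Indeed, write $R(x)$ as $(\exists a)(\forall b)T(x,a,b)$ with $T\le_TK$. Let $w$ code the least suitable $a$ together with the least counterexamples $b$ for all smaller $a$.

Finiteness of $\Sigma_3$ sets is $\Sigma_4$-complete, by relativizing the $\Sigma_2$-completeness of finiteness of r.e. sets. Pairing each element with its unique witness shows that
$$\mathrm{Fin}=\{x\mid C_x\text{ is finite}\}$$
is $\Sigma_4$-complete as well [KSW60].

**Theorem 6** *For $n\ge1$, the set $\{i\mid\mathcal U_i\in\mathbf{NoisyRecInfBc}^n\}$ is $\Sigma_4$-complete.*

PROOF. Emptiness of $\mathcal U_i$ is $\Sigma_2$. For a listing, the statement "$\varphi^K_d$ is total and is an $n$-modulus" is $\Pi_3$. So the set is $\Sigma_4$ by Theorem 2. Lemma 9 reduces $\mathrm{Fin}$ to it, since $n\le2n-1$. ∎

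Call a total function $f$ an *$(n,m)$-synthesizer* if $\mathbf M_{f(i)}$ learns $\mathcal U_i$ with $m$ anomalies whenever $\mathcal U_i\in\mathbf{NoisyRecInfBc}^n$. The problem left open in [CJ01, Section 4.1] is whether a recursive $(n,n)$-synthesizer exists for $n>0$.

**Theorem 7** *(a) For every $n$ there is a recursive $(n,2n)$-synthesizer.*

*(b) Let $n\le m<2n$. An oracle $B$ computes an $(n,m)$-synthesizer iff $B\ge_T\emptyset^{(4)}$.*

PROOF. (a) Combine Theorem 1(a) with Theorem 3 for $r=1$.

(b) With oracle $\emptyset^{(4)}$, decide whether $\mathcal U_i$ is nonempty and learnable with $n$ anomalies. If it is, search for a $K$-program for an $n$-modulus and apply Theorem 2. Otherwise output $0$.

Conversely, suppose $B$ computes an $(n,m)$-synthesizer. Apply it to $\mathcal L_x$, obtaining $e$, and put $g(x)=p(x,e)$. Then $g\le_TB$, and by Lemma 9, $g(x)$ bounds $C_x$ whenever $C_x$ is finite.

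For $j=1,2,3$, write $\emptyset^{(j)}=\{x\mid(\exists w)S_j(x,w)\}$, where $S_j$ is both $\Pi_2$ and recursive in $\emptyset^{(j-1)}$, and witnesses are unique. For $j=1,2$, let $w$ be the exact stage at which $x$ is enumerated relative to $\emptyset^{(j-1)}$. For $j=3$, use the normal form above. The sets $\{w\mid S_j(x,w)\}$ are finite and uniformly $\Pi_2$, so $g$ supplies bounds for them. Hence $\emptyset^{(j)}\le_TB\oplus\emptyset^{(j-1)}$, and so $\emptyset^{(3)}\le_TB$.

Finally, $x\in\mathrm{Fin}$ iff $C_x\subseteq[0,g(x)]$. Given $g(x)$, this is a $\Pi_3$ question, which $B$ can answer. Thus $\emptyset^{(4)}\le_TB$. ∎

## 5 Conclusions and Future Directions

For exact learning of indexed families from noisy informants, it is enough that the learner and its environment have equal computing power. With anomalies, the amount of that power matters. Weights of chains determine the fewest anomalies attainable in any universe (Corollary 2). The jump of a universe determines how near its learners come to that number (Theorems 2 and 5). In the computable universe the worst loss is a factor of two, and algorithmic synthesis has the same worst loss (Theorem 7).

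Our proofs use the decidability of the languages, both to find locking sequences and to compare candidates with the data. We do not know the corresponding trade-off for r.e. classes of r.e. languages. It would also be interesting to find what replaces the weight (2) for teams of learners, and for subrecursive universes, where the unbounded searches in Lemma 4 are not available to the environment.
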